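\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Ch}{\mathsf C}
\newcommand{\ind}[1]{\mathbb I\{#1\}}

\title{Whittle Index Learning in a Latent Markovian Environment without a Simulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In restless bandits driven by a latent Markov chain (MARBLE), Q-learning with Whittle Indices (QWI) is known to converge when every arm has an exactly calibrated simulator. We show when the simulator can be dropped. If the chain switches among $K$ transition regimes of full support, one closed-loop trajectory of $2K-1$ arms suffices, whether they are identical or generically heterogeneous. QWI on a self-calibrated simulator then converges almost surely to the environment-averaged indices, with error $\tilde O(k^{-1/2})$ after $k$ steps. Both the exponent and the number of arms are optimal. With $n\le 2K-2$ arms no algorithm is consistent, and for identical arms we determine the unavoidable error up to a factor independent of $n$. We also strengthen the guarantee for QWI itself: it approaches a root of the action gap without indexability or a vanishing stepsize ratio, and it satisfies a finite-time bound under simulator errors.
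\end{abstract}

\section{Introduction}

Many scheduling and recommendation tasks divide a small budget among units whose states keep changing. The Restless Multi-Armed Bandit (RMAB) models such tasks, and Whittle's heuristic \cite{whittle} serves the $M$ of $N$ arms with the largest indices. Computing an index requires the dynamics of the arm, which usually have to be learned.

Q-learning with Whittle Indices (QWI) couples a fast update of a Q-table with a slow update of a subsidy \cite{ab,robledo}. For a neural, average-reward variant, the study in \cite{xiong} obtained a mean-square rate of $O(k^{-2/3})$, up to approximation errors. General two-timescale theory gives a mean-square rate of $O(1/k)$ \cite{chb,chandak}, but assumes that the slow map is a contraction. This can fail for an indexable arm (Example~\ref{ex:gap}). The sample-complexity bounds in \cite{wzwx} concern stationary arms with a generative model.

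Amiri, Avrachenkov, El Mimouni and Magn\'usson \cite{marble} introduced MARBLE, in which one hidden Markov chain modulates all rewards and transitions. Their main theorem states that synchronous QWI converges almost surely to the Whittle indices of the environment-averaged arm. It assumes Markov-Average Indexability (MAI), a vanishing stepsize ratio, an exact simulator of the averaged kernel, and access to the rewards of all state--action pairs. It gives no rate. Erroneous simulators and asynchronous learning are left open there.

The obstacle to learning from the running system is confounding. The state of an arm is correlated with the latent state, so visits to a state do not sample the environment from its stationary law. Ordinary Q-learning then solves a visit-weighted model \cite{sjj,ky}, whose indices can be in the wrong order (Section~\ref{sec:example}). Related problems have been studied for independent samples. The threshold $2K-1$ is classical for identifying $K$-component mixtures \cite{teicher,vs,tmm}, and the quantitative recovery bounds of \cite{gjmrs} depend on the separation and the smallest weight of the components. Mixtures are used to remove confounding in \cite{gmrs,sbs}, and groups of observations sharing a confounder in \cite{cfhn,wb}. These works do not treat controlled arms under a Markovian confounder.

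We prove three results.
Theorem~\ref{thm:qwi} contains the theorem of \cite{marble}, weakens its hypotheses, and adds a high-probability bound that allows erroneous and time-varying simulators.
Theorem~\ref{thm:live}, our main result, removes the simulator and uses only the rewards actually earned. With $K$ transition regimes, $2K-1$ arms give the rate $\tilde O(k^{-1/2})$. For identical arms this needs neither separation between the regimes nor a lower bound on their frequencies.
Theorem~\ref{thm:lower} shows that $2K-2$ arms do not suffice for any algorithm, and it matches our error bound below the threshold. To our knowledge, these are the first guarantees and lower bounds for learning the averaged indices from a live trajectory.

\section{Preliminaries}

\subsection{The restless bandit in a latent environment}

There are $N$ arms with a finite state space $\cS$ and actions $\{0,1\}$. At each time exactly $M$ arms take action $1$, where $1\le M<N$. A hidden chain $E_t$ moves on a finite set $\cE$, and arm $j$ earns $R^j_t=r^j_{E_t}(S^j_t,A^j_t)$. Given the past and the current actions, $E_{t+1},S^1_{t+1},\dots,S^N_{t+1}$ are independent, with laws $H(\cdot|E_t)$ and $p^j_{E_t}(\cdot|S^j_t,A^j_t)$. The following assumption is always in force.

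\begin{assumption}
The matrix $H$ is irreducible and aperiodic with stationary law $\mu$, and $|r^j_e(s,a)|\le R$ for some known $R>0$. The law of $E_0$ is arbitrary.
\end{assumption}

We write $\|\cdot\|$ for the maximum norm, $\gamma\in(0,1)$ for the discount factor, and
\[
\ell=\frac1{1-\gamma},\qquad \tau_j=\max_e\|H^j(\cdot|e)-\mu\|_1,\qquad \tau=1+\sum_{j\ge0}\tau_j<\infty .
\]
Fix an arm and a reference state $z$, and omit both from the notation. Let $\bar r=\sum_e\mu(e)r_e$ and $\bar p=\sum_e\mu(e)p_e$. For a subsidy $\lambda$, let $\bar Q_\lambda$ be the fixed point of the $\gamma$-contraction
\[
(T_\lambda Q)(s,a)=\bar r(s,a)+(1-a)\lambda+\gamma\sum_{s'}\bar p(s'|s,a)\max_{a'}Q(s',a').
\]
The \emph{action gap} and its set of roots are
\[
f(\lambda)=\bar Q_\lambda(z,1)-\bar Q_\lambda(z,0),\qquad \cZ=\{\lambda:f(\lambda)=0\}.
\]
MAI requires the set of states with nonpositive gap to grow with $\lambda$. The averaged Whittle index of $z$ is then $\lambda_\star=\min\cZ$.

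\begin{lemma}\label{lem:gap}
The maps $\lambda\mapsto\bar Q_\lambda$ and $f$ are $\ell$-Lipschitz and piecewise affine with finitely many pieces. Moreover,
\begin{equation}\label{eq:span}
|\bar Q_\lambda(s,a)-(1-a)\lambda-\gamma\ell\lambda^+|\le\ell R,\qquad |f(\lambda)+\lambda|\le2\ell R .
\end{equation}
Hence $\cZ$ is a nonempty finite union of points and compact intervals. If $\cZ=\{\lambda_\star\}$, then
\[
\kappa:=\inf_{\lambda\ne\lambda_\star}\frac{f(\lambda)}{\lambda_\star-\lambda}\in(0,1].
\]
\end{lemma}

\begin{proof}
Each entry of $\bar Q_\lambda$ is a maximum, over finitely many stationary policies, of affine functions with slopes in $[0,\ell]$. This gives the first claim. With zero rewards the optimal value is $(1-a)\lambda+\gamma\ell\lambda^+$, and the rewards change any return by at most $\ell R$. This gives \eqref{eq:span}. If the root is unique, the ratio defining $\kappa$ is positive and continuous, is constant on each side near $\lambda_\star$, and tends to $1$ at $\pm\infty$.
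\end{proof}

\begin{example}\label{ex:gap}
Take a single environment. Let action $a$ lead from $z$ to an absorbing state $s_a$. Set $r(s_0,1)=1$, $r(z,1)=r_0$, and all other rewards to zero. Then
\[
f(\lambda)=r_0-\lambda+\gamma\ell\,(\lambda^+-\max\{1,\lambda\}).
\]
For $\gamma=2/3$ and $r_0=0$, the only root is $-2$, yet $f$ increases on $[0,1]$. For $\gamma=1/2$ and $r_0=1$, we have $\cZ=[0,1]$. Both arms are indexable.
\end{example}

Thus MAI implies neither a monotone gap nor a unique root. In the second arm, QWI started at $(\bar Q_\lambda,\lambda)$ with $\lambda\in[0,1]$ never moves. The theorem of \cite{marble}, which speaks of \emph{the} root, must therefore be read as assuming uniqueness.

\subsection{Synchronous QWI with an imperfect simulator}

At iteration $k$ the simulator, or \emph{twin}, has a kernel $p_k$ that may depend on the past. It draws $s'\sim p_k(\cdot|s,a)$ for each $(s,a)$. With $V_k(s)=\max_aQ_k(s,a)$ and deterministic initial values, QWI performs
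\begin{align}
Q_{k+1}(s,a)&=(1-\alpha_k)Q_k(s,a)+\alpha_k\bigl(\tilde r_k(s,a)+(1-a)\lambda_k+\gamma V_k(s')\bigr),\label{eq:Q}\\
\lambda_{k+1}&=\lambda_k+\beta_kg_k,\qquad g_k=Q_{k+1}(z,1)-Q_{k+1}(z,0).\label{eq:lam}
\end{align}
The rewards are either \emph{emitted}, meaning $\tilde r_k=r_{E_k}$, or \emph{stored}, meaning that $\tilde r_k$ is an arbitrary table with $\|\tilde r_k\|\le R$. For emitted rewards, the \emph{calibration error} is
\[
\delta_k=\max_{s,a}\|p_k(\cdot|s,a)-\bar p(\cdot|s,a)\|_1 .
\]
For stored rewards, $\delta_k$ is the larger of this number and $\|\tilde r_k-\bar r\|/R$. The setting of \cite{marble} has emitted rewards, $\delta_k=0$ and $\beta_k=o(\alpha_k)$. We ask less of the stepsizes.

\begin{assumption}\label{as:steps}
The stepsizes are deterministic and nonnegative, $\sum_k\beta_k=\infty$, $\sum_k\alpha_k^2<\infty$, and $\beta_k\le\alpha_k/(8\ell^2)$ for all large $k$.
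\end{assumption}

For finite-time bounds we use the particular choice
\begin{equation}\label{eq:steps}
\alpha_k=\Bigl(\frac c{k+c}\Bigr)^{b},\qquad \beta_k=\frac{c}{8\ell^2(k+c)},\qquad \tfrac12<b\le1,\quad c\ge\frac{16\ell^3}{\kappa^2}.
\end{equation}

We use the Azuma--Hoeffding inequality in the following form. If the increments of a martingale started at zero lie conditionally in intervals of lengths $2c_j$, then its absolute value exceeds $(2\Lambda\sum_jc_j^2)^{1/2}$ with probability at most $2e^{-\Lambda}$.

Past rewards carry information about $E_k$, so $r_{E_k}-\bar r$ need not be a martingale difference, although \cite{marble} treats it as one. We handle it with a weighted form of the standard Poisson-equation argument.

\begin{lemma}\label{lem:markov}
Let $\phi:\cE\to[-1,1]$, and let $\psi_j\ge0$ be deterministic with $\Psi^2=\sum_j\psi_j^2<\infty$. Then $\sum_j\psi_j(\phi(E_j)-\mu\phi)$ converges almost surely. For $\Lambda\ge1$, its absolute value exceeds $3\tau\Psi\sqrt\Lambda$ with probability at most $2e^{-\Lambda}$.
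\end{lemma}

\begin{proof}
Put $v_i=\sum_{j\ge0}\psi_{i+j}(H^j\phi-\mu\phi)$. Then $\|v_i\|\le c_i:=\sum_j\psi_{i+j}\tau_j$, and Young's convolution inequality gives $\sum_ic_i^2\le\tau^2\Psi^2$. Since $\psi_i(\phi-\mu\phi)=v_i-Hv_{i+1}$, the first $k$ terms of the series add up to
\[
v_0(E_0)-v_k(E_k)+\sum_{i=1}^k\bigl(v_i(E_i)-Hv_i(E_{i-1})\bigr).
\]
The last sum is a martingale bounded in $L^2$, and $\|v_k\|\to0$. Azuma--Hoeffding bounds the limit by $\tau\Psi(1+\sqrt{2\Lambda})$ with the stated probability.
\end{proof}

\section{Live MARBLE: Model and Twin Calibration}\label{sec:model}

In the \emph{live} model the learner has no simulator. It observes only the states, actions and earned rewards along one trajectory. Actions follow the exploration rule of \cite{marble}. At time $t$, an independent coin $\chi_t$ equals $1$ with probability $\varepsilon>0$, in which case a uniformly random $M$-set $\Omega_t$ is activated. Otherwise the learner may use any rule based on its observations.

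To learn the indices of arm $1$ we watch a \emph{panel} of arms $1,\dots,n$. Fix $D\ge1$. A \emph{context} $u\in\cU=\cS\times\{0,1\}^D$ consists of a starting state and $D$ actions. For $\mathbf e\in\cE^D$, let $P^j_{\mathbf e}(\cdot|u)$ be the law of the state of arm $j$ after these $D$ steps, when the environments are $\mathbf e$. A \emph{regime} is a distinct value of the family $(P^j_{\mathbf e})_{j\le n}$.

\begin{assumption}[Overlap]\label{as:overlap}
For known $D$, $K$ and $\rho>0$, the panel has at most $K$ regimes, and $P^j_{\mathbf e}(s|u)\ge\rho$ for all $j\le n$, $\mathbf e$, $s$ and $u$.
\end{assumption}

One may always take $K=|\cE|^D$. For positive one-step kernels we take $D=1$, and $K$ counts only the distinct transition laws, however many reward tables there are. Larger $D$ accommodates sparse kernels such as lazy birth--death chains. Some overlap is needed, since $r_e(s,a)$ is never observed if state $s$ never occurs in environment $e$.

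\begin{definition}
The panel is \emph{identical} if its arms have the same rewards and kernels. It is \emph{$\zeta$-separated}, for a known $\zeta\in(0,1]$, if $\|P^j_{\mathbf e}(\cdot|u)-P^j_{\mathbf e'}(\cdot|u)\|\ge\zeta$ for all $2\le j\le n$ and all $u$, whenever $\mathbf e$ and $\mathbf e'$ give different regimes.
\end{definition}

For $D=1$ and $|\cS|\ge2$, Lebesgue-almost every choice of heterogeneous kernels has overlap and is separated, with $K=|\cE|$ and some $\rho,\zeta>0$.

\paragraph{Empirical tables}
Fix $(s,a)$ and a test function $\phi(r,s')$, equal either to $r/R$ or to the indicator of one next state. Put
\[
m_e=\sum_{s'}p^1_e(s'|s,a)\,\phi(r^1_e(s,a),s'),\qquad \bar m=\sum_e\mu(e)m_e .
\]
As $\phi$ varies, $\bar m$ runs through $\bar r(s,a)/R$ and the entries of $\bar p(\cdot|s,a)$.

The \emph{donors} are all panel arms in the identical case, and arm $1$ alone in the separated case. Let $\cO\subseteq\cS^n$ be the set of configurations $\sigma$ in which some donor is in state $s$, and let $j(\sigma)$ be the first such donor. Write $\mathbf S_t=(S^j_t)_{j\le n}$, $\mathbf u_t=(S^j_{t-D},A^j_{t-D},\dots,A^j_{t-1})_{j\le n}$ and $I_t=\chi_{t-D}\cdots\chi_t$. Let $q_1=M/N$ and $q_0=1-q_1$. For each $\mathbf u\in\cU^n$, define
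\begin{equation}\label{eq:tables}
\begin{aligned}
\hat X_{\mathbf u}(\sigma)&=\frac1k\sum_{t=D}^{k+D-1}I_t\,\ind{\mathbf u_t=\mathbf u,\ \mathbf S_t=\sigma},&&\sigma\in\cS^n,\\
\hat Y_{\mathbf u}(\sigma)&=\frac1{kq_a}\sum_{t=D}^{k+D-1}I_t\,\ind{\mathbf u_t=\mathbf u,\ \mathbf S_t=\sigma,\ A^{j(\sigma)}_t=a}\,\phi\bigl(R^{j(\sigma)}_t,S^{j(\sigma)}_{t+1}\bigr),&&\sigma\in\cO .
\end{aligned}
\end{equation}

\paragraph{Mixture fit}
A \emph{marked mixture} $\cM$ is a list of at most $K$ atoms $(\pi_i,\theta_i,\mathsf m_i)$. The weights $\pi_i\ge0$ have total $|\cM|\le1$, and the marks $\mathsf m_i$ lie in $[-1,1]$. Each $\theta_i=\theta_i^1\otimes\dots\otimes\theta_i^n$ is a product law on $\cS^n$ whose factors have all entries at least $\rho$. We call $\cM$ \emph{admissible for $\mathbf u$} if
\begin{itemize}
\item in the identical case, $\theta^j_i=\theta^{j'}_i$ whenever $u^j=u^{j'}$;
\item in the separated case, $\|\theta^j_i-\theta^j_{i'}\|\ge\zeta$ for all $i\ne i'$ and $j\ge2$.
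\end{itemize}
Its tables and its value are
\[
X(\sigma)=\sum_i\pi_i\theta_i(\sigma)\ \ (\sigma\in\cS^n),\qquad Y(\sigma)=\sum_i\pi_i\mathsf m_i\theta_i(\sigma)\ \ (\sigma\in\cO),\qquad v(\cM)=\sum_i\pi_i\mathsf m_i .
\]
Let $\hat\cM_{\mathbf u}$ be an admissible mixture minimizing $\|X-\hat X_{\mathbf u}\|_1+\|Y-\hat Y_{\mathbf u}\|_1$. It exists by compactness, and ties are broken by any fixed rule. We estimate $\bar m$ by
\begin{equation}\label{eq:est}
\hat m=\varepsilon^{-(D+1)}\sum_{\mathbf u}v(\hat\cM_{\mathbf u}).
\end{equation}
Finally, we clip the reward estimates $R\hat m$ to $[-R,R]$ and replace each estimated kernel row by an $\ell_1$-nearest probability vector. This defines a twin $(\tilde r_k,p_k)$. For $k=0$ the twin is arbitrary. No knowledge of $H$ or $\mu$ is used.

\section{Algorithm and Main Results}

\begin{algorithm}[h]
\caption{Self-Calibrated QWI}\label{alg}
\begin{algorithmic}[1]
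\Require $M,\gamma,\varepsilon,\alpha_k,\beta_k$, and a panel with its parameters for each arm
\State Initialize the tables and indices, and run the system for $D$ steps.
\For{$k=0,1,2,\dots$}
\State For each arm, compute $(\tilde r_k,p_k)$ from \eqref{eq:tables} and \eqref{eq:est}.
\State For each arm and reference state, apply \eqref{eq:Q} and \eqref{eq:lam}.
\State Explore with probability $\varepsilon$; otherwise activate the $M$ arms with the largest current indices.
\EndFor
\end{algorithmic}
\end{algorithm}

We first analyze QWI with an arbitrary twin, then Algorithm~\ref{alg}, and then all possible algorithms. Put $B=\max\{\ell R,\|Q_0\|,|\lambda_0|\}$. When the root is unique, put
\[
\mathrm{err}_k=\max\bigl\{|\lambda_k-\lambda_\star|,\ (1-\gamma)\|Q_k-\bar Q_{\lambda_\star}\|\bigr\}.
\]

\subsection{QWI with an arbitrary twin}

\begin{theorem}\label{thm:qwi}
Under Assumption~\ref{as:steps}, the recursion \eqref{eq:Q}--\eqref{eq:lam} has the following properties, whether or not the arm is indexable.
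\begin{enumerate}
\item[(a)] If $\delta_k\to0$ almost surely, then almost surely $\operatorname{dist}(\lambda_k,\cZ)\to0$ and $\|Q_k-\bar Q_{\lambda_k}\|\to0$. In particular, $\mathrm{err}_k\to0$ if the root is unique.
\item[(b)] If the rewards are emitted and the twin has a fixed kernel with calibration error $\delta$, then $\limsup_k|f(\lambda_k)|\le2\gamma\ell^2R\delta$ almost surely. For a unique root, $\limsup_k|\lambda_k-\lambda_\star|\le2\gamma\ell^2R\delta/\kappa$.
\item[(c)] Suppose that the root is unique and the stepsizes are \eqref{eq:steps}. Fix $k\ge1$, $\eta\in(0,1)$ and $\delta,\Delta\ge0$. Outside an event of probability at most $\eta$, if $\delta_j\le\delta+\Delta/\sqrt{j+1}$ for all $j<k$, then
\[
\mathrm{err}_k\le24B\Bigl(\frac\ell\kappa\Bigr)^{3/2}\Bigl[\delta+\Bigl(2\Delta+7\tau\sqrt{\log(8|\cS|k/\eta)}\Bigr)\sqrt{\alpha_k}\Bigr].
\]
\end{enumerate}
\end{theorem}

\noindent\textit{Proof sketch.}
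Comparison with a reward-free arm bounds the iterates on every sample path. We then subtract the averaged noise, as in \cite{tsitsiklis,chandak}. The subsidy is a scalar, so its update is an inexact gradient step even when $f$ is not monotone. Adding the squared tracking error to the potential, as is done in bilevel optimization \cite{csy}, gives one drift inequality for all three claims. Part (a) also uses a standard argument on critical values, cf.\ \cite{benaim}.

\begin{proof}
We may assume that $\alpha_k\le1$ and $\beta_k\le\alpha_k/(8\ell^2)$ for all $k$. This holds in (c). In (a) and (b) it holds from a deterministic time on, at which the iterates have a deterministic bound, so we restart the clock there and enlarge $B$.

\paragraph{Boundedness}
Define $h_0=0$ and
\[
h_{k+1}(a)=(1-\alpha_k)h_k(a)+\alpha_k\bigl((1-a)\lambda_k+\gamma\max_{a'}h_k(a')\bigr).
\]
Since $R+\gamma B\le B$, induction gives $|Q_k(s,a)-h_k(a)|\le B$. In particular, the values of $V_k$ lie in an interval of length $2B$.

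Let $d_k=\lambda_k+h_k(1)-h_k(0)$. Then $h_{k+1}(1)-h_{k+1}(0)=(1-\alpha_k)d_k-\lambda_k$, so
\[
|g_k+\lambda_k|\le|d_k|+2B,\qquad d_{k+1}=(1-\alpha_k)d_k+\beta_kg_k,\qquad \lambda_{k+1}=(1-\beta_k)\lambda_k+\beta_k(g_k+\lambda_k).
\]
As $6\beta_k\le\alpha_k$, a second induction gives
\begin{equation}\label{eq:bounded}
|d_k|\le B,\qquad|\lambda_k|\le3B,\qquad|g_k|\le6B .
\end{equation}
It follows that $\|h_k\|\le3\ell B$, so $Q_k$ is bounded too.

\paragraph{Averaged noise}
Write \eqref{eq:Q} as $Q_{k+1}=(1-\alpha_k)Q_k+\alpha_k(T_{\lambda_k}Q_k+\xi_k)$, and set
\begin{equation}\label{eq:U}
U_0=0,\qquad U_{k+1}=(1-\alpha_k)U_k+\alpha_k\xi_k .
\end{equation}
Each entry of $\xi_k$ is the sum of three terms.
\begin{itemize}
\item The \emph{latent} term is $r_{E_k}-\bar r$ for emitted rewards, and zero otherwise.
\item The \emph{sampling} term $\gamma(V_k(s')-p_kV_k)$ is a martingale difference lying conditionally in an interval of length $2B$.
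\item The \emph{calibration} term is $\gamma(p_k-\bar p)V_k$, plus $\tilde r_k-\bar r$ for stored rewards. Its size is at most $(\gamma B+R)\delta_k\le B\delta_k$.
\end{itemize}

\paragraph{Drift inequality}
Let $F$ be an antiderivative of $-f$, and let $x_k=\|Q_k-U_k-\bar Q_{\lambda_k}\|$. Suppose that numbers $w_k,w_{k+1}$ satisfy
\begin{equation}\label{eq:env}
\|U_k\|\le w_k,\qquad\|U_{k+1}\|\le w_{k+1},\qquad\Bigl(1-\frac{\alpha_k}{2\ell}\Bigr)w_k\le w_{k+1}\le w_k .
\end{equation}
Put $y_k=(x_k-2\ell w_k)^+$ and $W_k=F(\lambda_k)+y_k^2/\ell$. We claim that
\begin{equation}\label{eq:drift}
W_{k+1}\le W_k-\beta_k\bigl(\tfrac12f(\lambda_k)^2+4y_k^2-36\ell^2w_k^2\bigr).
\end{equation}
This is trivial if $\alpha_k=0$. Otherwise let $\nu_k=\alpha_k/\ell$. The contraction property and \eqref{eq:env} give
\[
\|Q_{k+1}-U_{k+1}-\bar Q_{\lambda_k}\|\le(1-\alpha_k)x_k+\alpha_k\gamma(x_k+w_k)\le(1-\nu_k)x_k+\nu_k\ell w_k\le(1-\nu_k)y_k+2\ell w_{k+1}.
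\]
Together with Lemma~\ref{lem:gap}, this yields
\begin{equation}\label{eq:track}
y_{k+1}\le(1-\nu_k)y_k+\ell\beta_k|g_k|,\qquad|g_k-f(\lambda_k)|\le2y_k+6\ell w_k .
\end{equation}
By convexity of the square and $\beta_k\le\alpha_k/(8\ell^2)$,
\[
\frac{y_{k+1}^2}\ell\le\frac{(1-\nu_k)y_k^2}\ell+\frac{\ell\beta_k^2g_k^2}{\nu_k}\le\frac{y_k^2}\ell-8\beta_ky_k^2+\frac{\beta_kg_k^2}8 .
\]
Since $f$ is $\ell$-Lipschitz and $\ell\beta_k\le1/8$,
\[
F(\lambda_{k+1})-F(\lambda_k)\le-\beta_kf(\lambda_k)g_k+\frac{\beta_kg_k^2}{16}
=-\frac{\beta_k}2\Bigl(f(\lambda_k)^2+g_k^2-(g_k-f(\lambda_k))^2\Bigr)+\frac{\beta_kg_k^2}{16}.
\]
Add the last two displays and use $\frac12(g_k-f(\lambda_k))^2\le4y_k^2+36\ell^2w_k^2$. The total coefficient of $g_k^2$ is nonpositive, so \eqref{eq:drift} follows.

\paragraph{Almost sure convergence}
We first show that $U_k\to0$, treating the three terms separately. Since $\sum_k\alpha_k=\infty$, an input to \eqref{eq:U} that tends to zero gives an output that tends to zero. This covers the calibration term. For each of the other two terms, $\sum_k\alpha_k\xi_k$ converges almost surely, by Lemma~\ref{lem:markov} or by martingale convergence. If $t_k=\sum_{j\ge k}\alpha_j\xi_j$, then $U_k+t_k$ obeys the recursion in \eqref{eq:U} with input $t_k\to0$. Hence $U_k\to0$.

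Fix such a sample path. For any $w>0$, condition \eqref{eq:env} holds with $w_k\equiv w$ for all large $k$. The bounded sequence $L_k=F(\lambda_k)+x_k^2/\ell$ satisfies $|W_k-L_k|\le4w\sup_jx_j$.

Suppose that $L_k$ does not converge. The set $F(\cZ)$ is finite, so some compact interval $J\subset(\liminf L_k,\limsup L_k)$ of positive length misses it. By compactness, $\frac12f(\lambda)^2+4y^2$ is bounded away from zero on $\{|\lambda|\le3B,\ F(\lambda)+y^2/\ell\in J\}$. Take $w$ small. For large $k$, \eqref{eq:drift} shows that $W_k$ cannot increase while it is in $J$, and its upward steps tend to zero. Yet $W_k$ lies both below and above $J$ infinitely often, a contradiction. So $L_k$ converges.

Next suppose that $|f(\lambda_k)|\ge2\iota>0$ for infinitely many $k$. For such a $k$, let $k'$ be the first index with $\sum_{j=k}^{k'-1}\beta_j\ge\iota/(6\ell B)$. By \eqref{eq:bounded}, $|f(\lambda_j)|\ge\iota$ for $k\le j<k'$. If $36\ell^2w^2\le\iota^2/4$ and $k$ is large, then \eqref{eq:drift} gives $W_{k'}\le W_k-\iota^3/(24\ell B)$. For small $w$ this contradicts the convergence of $L_k$. Hence $f(\lambda_k)\to0$, and $\operatorname{dist}(\lambda_k,\cZ)\to0$ by compactness.

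Finally, \eqref{eq:track} gives
\[
y_{k+1}\le(1-\tfrac34\nu_k)y_k+\tfrac18\nu_k\bigl(|f(\lambda_k)|+6\ell w\bigr).
\]
Thus $\limsup y_k\le\ell w$ and $\limsup x_k\le3\ell w$. Letting $w\downarrow0$ proves (a).

\paragraph{A fixed erroneous twin}
The proof of (a) uses nothing about $\bar p$ except that it is a kernel. Apply it with the twin's kernel in place of $\bar p$, and let $\tilde Q_\lambda$ and $\tilde f$ be the resulting fixed point and gap. Then $\tilde f(\lambda_k)\to0$. By \eqref{eq:span}, the two Bellman operators differ at $\bar Q_\lambda$ by at most $\gamma\delta\ell R$. Therefore $\|\tilde Q_\lambda-\bar Q_\lambda\|\le\gamma\ell^2R\delta$, which proves (b).

\paragraph{Finite-time bound}
Let $\omega=\kappa^2/\ell$ and $\Lambda=\log(8|\cS|k/\eta)$. The stepsizes \eqref{eq:steps} satisfy $\alpha_0=1$, $\alpha_j\ge1/(j+1)$, and
\begin{equation}\label{eq:slow}
\frac{\alpha_{j+1}}{\alpha_j}\ge1-\frac1{j+c}\ge1-\frac{\omega\beta_j}2\ge1-\frac{\alpha_j}{2\ell}.
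\end{equation}
We have $U_j=\sum_{i<j}\psi_{ij}\xi_i$, where $\psi_{ij}=\alpha_i\prod_{i<t<j}(1-\alpha_t)$ and $\sum_i\psi_{ij}\le1$. By \eqref{eq:slow},
\[
\alpha_j\ge\alpha_i\prod_{i\le t<j}(1-\alpha_t/2)\ge\psi_{ij}/2,
\]
so $\sum_i\psi_{ij}^2\le2\alpha_j$. Also $\sum_i\psi_{ij}\sqrt{\alpha_i}\le2\sqrt{\alpha_j}$ by induction, since $2(1-\alpha_j/2)\sqrt{\alpha_j}\le2\sqrt{\alpha_{j+1}}$.

Apply Lemma~\ref{lem:markov} and Azuma--Hoeffding to the $2|\cS|$ entries at the times $1\le j\le k$. Outside an event of probability $\eta$, the latent and sampling terms contribute at most $(3\sqrt2\,\tau R+2B)\sqrt{\Lambda\alpha_j}$ to $\|U_j\|$. Under the hypothesis on $\delta_j$, we obtain
\[
\|U_j\|\le w_j:=B\bigl[\delta+(2\Delta+7\tau\sqrt\Lambda)\sqrt{\alpha_j}\bigr],\qquad j\le k .
\]
By \eqref{eq:slow}, $w_{j+1}^2\ge(1-\omega\beta_j/2)w_j^2$, and \eqref{eq:env} holds for all $j<k$.

Normalize $F(\lambda_\star)=0$. Then $\frac\kappa2(\lambda-\lambda_\star)^2\le F(\lambda)\le\frac\ell2(\lambda-\lambda_\star)^2$ and $\frac12f^2\ge\omega F$. So \eqref{eq:drift} gives
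\[
W_{j+1}\le(1-\omega\beta_j)W_j+36\beta_j\ell^2w_j^2 .
\]
Initially $x_0\le3\ell B$ and $w_0\ge7B$, so $y_0=0$ and $W_0\le9\ell B^2/2$. Induction now gives $W_j\le72\ell^2w_j^2/\omega$ for all $j\le k$. Consequently,
\[
|\lambda_k-\lambda_\star|\le12(\ell/\kappa)^{3/2}w_k,\qquad y_k\le9\ell^2w_k/\kappa .
\]
Since $\|Q_k-\bar Q_{\lambda_\star}\|\le y_k+3\ell w_k+\ell|\lambda_k-\lambda_\star|$, part (c) follows.
\end{proof}

\subsection{Learning without a simulator}

Let $\Ch_n$ be the Chebyshev polynomial of degree $n$. For $|\cS|\ge2$ and $\rho<1/|\cS|$, put $\bar\rho=1-(|\cS|-1)\rho$ and $x_\rho=(\bar\rho+\rho)/(\bar\rho-\rho)$. Then
\[
\Ch_n(x_\rho)=\tfrac12(\varrho^{-n}+\varrho^n),\qquad\varrho=\frac{\sqrt{\bar\rho}-\sqrt\rho}{\sqrt{\bar\rho}+\sqrt\rho}<1 .
\]
Set $\Gamma=3\rho^{-n}$ for an identical panel and $\Gamma=3K^2\rho^{-1}\zeta^{2-2K}$ for a separated one.

\begin{theorem}\label{thm:live}
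Run Algorithm~\ref{alg} in the live model under Assumptions~\ref{as:steps} and~\ref{as:overlap}.
\begin{enumerate}
\item[(a)] Suppose that the panel has $n=2K-1$ arms and is identical or $\zeta$-separated. Then almost surely $\operatorname{dist}(\lambda_k,\cZ)\to0$ and $\|Q_k-\bar Q_{\lambda_k}\|\to0$. If the root is unique and the stepsizes are \eqref{eq:steps}, then for each $k\ge1$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
\begin{equation}\label{eq:live}
\mathrm{err}_k\le24B\Bigl(\frac\ell\kappa\Bigr)^{3/2}\Bigl[\delta_\infty+C\,\Gamma\tau\sqrt{\alpha_k\log(2k/\eta)}\Bigr]
\end{equation}
with $\delta_\infty=0$. The constant $C$ depends only on $n,D,|\cS|,\varepsilon$ and $M/N$.
\item[(b)] Suppose that the panel is identical and of any size $n$, with $|\cS|\ge2$ and $\rho<1/|\cS|$. For a unique root and the stepsizes \eqref{eq:steps}, the bound \eqref{eq:live} holds with $\delta_\infty=2^{|\cU|+1}|\cS|/\Ch_n(x_\rho)$.
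\end{enumerate}
\end{theorem}

For $b=1$, part (a) gives the rate $O(\sqrt{\log k/k})$. A larger panel can always be cut down to $2K-1$ arms.

\noindent\textit{Proof sketch.}
During exploration, the panel states are conditionally independent given the latent path. The tables \eqref{eq:tables} are therefore close to those of a marked mixture. Its atoms may be impossible to recover accurately, but its value is a Lipschitz function of its tables. The twin is thus calibrated at rate $k^{-1/2}$, and Theorem~\ref{thm:qwi} applies.

The key step is the following lemma. Its separated case is a quantitative version of the two-proxy argument of \cite{miao}. Its last part uses Chebyshev polynomials as they are used for support-size estimation in \cite{wy}.

\begin{lemma}\label{lem:mix}
Let $\cM$ and $\cM'$ be admissible for the same $\mathbf u$, and let $d=\|X-X'\|_1+\|Y-Y'\|_1$. Then
\[
|v(\cM)-v(\cM')|\le\Gamma d+b_n(|\cM|+|\cM'|),
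\]
where $b_n=0$ in the setting of Theorem~\ref{thm:live}(a), and $b_n=2^{|\cU|-1}/\Ch_n(x_\rho)$ in that of (b).
\end{lemma}

\begin{proof}
For $G:\cS^n\to\mathbb R$, write $\theta(G)=\sum_\sigma\theta(\sigma)G(\sigma)$. The $X$-tables give
\begin{equation}\label{eq:X}
\Bigl|\sum_i\pi_i\theta_i(G)-\sum_i\pi'_i\theta'_i(G)\Bigr|\le\|G\|\,d .
\end{equation}
If $G=1$ outside $\cO$, then $v(\cM)=\sum_{\sigma\in\cO}(1-G(\sigma))Y(\sigma)+\sum_i\pi_i\mathsf m_i\theta_i(G)$. For such $G$,
\begin{equation}\label{eq:Y}
|v(\cM)-v(\cM')|\le\|1-G\|\,d+\sum_i\pi_i|\theta_i(G)|+\sum_i\pi'_i|\theta'_i(G)| .
\end{equation}

\emph{Identical panel, $n=2K-1$.} For nodes $t_j\in[\rho,1]$, take
\begin{equation}\label{eq:G}
G(\sigma)=\prod_{j=1}^n\Bigl(1-\frac{\ind{\sigma_j=s}}{t_j}\Bigr),\qquad\text{so that}\qquad\theta(G)=\prod_{j=1}^n\Bigl(1-\frac{\theta^j(s)}{t_j}\Bigr).
\end{equation}
Then $G=1$ outside $\cO$, and $\|G\|\le\rho^{-n}$. The two mixtures together have at most $n+1$ atoms. Set one atom aside. Give each remaining atom its own coordinate $j$, and let $t_j$ be that atom's value of $\theta^j(s)$. Put $t_j=1$ on unused coordinates.

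Now $\theta(G)=0$ for every atom except possibly the one set aside. For that atom, \eqref{eq:X} reads $\pi|\theta(G)|\le\rho^{-n}d$. So \eqref{eq:Y} is at most $(1+2\rho^{-n})d\le\Gamma d$.

\emph{Separated panel, $n=2K-1$.} Fix an atom $i$ of $\cM$. Give each other atom $i'$ of $\cM$ its own coordinate $j\in\{2,\dots,K\}$, and choose a state $s'$ with $|\theta^j_i(s')-\theta^j_{i'}(s')|\ge\zeta$. With $j$ and $s'$ depending on $i'$ in this way, define
\[
G_i(\sigma)=\prod_{i'\ne i}\frac{\ind{\sigma_j=s'}-\theta^j_{i'}(s')}{\theta^j_i(s')-\theta^j_{i'}(s')}.
\]
Then $\theta_{i'}(G_i)=\ind{i'=i}$ and $\|G_i\|\le\zeta^{1-K}$. Construct $G'_i$ for $\cM'$ in the same way on the coordinates $K+1,\dots,2K-1$. Take
\[
G=1-\ind{\sigma_1=s}\sum_i\frac{G_i}{\theta^1_i(s)} .
\]
Then $G=1$ outside $\cO$, $\|1-G\|\le K\zeta^{1-K}/\rho$, and $\theta_i(G)=0$ for every atom of $\cM$. The functions $G$ and $G'_i$ depend on disjoint coordinates. Applying \eqref{eq:X} to $GG'_i$ therefore gives $\pi'_i|\theta'_i(G)|\le2K\zeta^{2-2K}d/\rho$. So \eqref{eq:Y} is at most $\Gamma d$.

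\emph{Identical panel, any $n$.} Group the coordinates by context. There are at most $|\cU|$ groups, and within each group an atom has a common value $\theta^j(s)\in[\rho,\bar\rho]$. In \eqref{eq:G}, let the nodes of a group of size $n'$ be the zeros of
\[
x\mapsto\Ch_{n'}\Bigl(\frac{\bar\rho+\rho-2x}{\bar\rho-\rho}\Bigr).
\]
This polynomial is bounded by $1$ on $[\rho,\bar\rho]$ and equals $\Ch_{n'}(x_\rho)$ at $0$. The group thus contributes a factor of size at most $1/\Ch_{n'}(x_\rho)$ to $\theta(G)$. On $[1,\infty)$ we have $2\Ch_i\Ch_j=\Ch_{i+j}+\Ch_{|i-j|}\ge\Ch_{i+j}$. Hence $|\theta(G)|\le b_n$ for every atom, and \eqref{eq:Y} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:live}]
Below, $C$ denotes constants depending only on $n,D,|\cS|,\varepsilon$ and $M/N$. Fix $k\ge1$ and $\Lambda\ge1$.

\paragraph{Conditional law of the panel}
Generate the transition of arm $j$ at time $t$ from an independent uniform variable $\upsilon^j_t$. Let $\mathcal F_t$ be generated by the entire latent path, all coins, the learner's private random seed, the initial states, the sets $\Omega_0,\dots,\Omega_{t-1}$, and all $\upsilon^j_{t'}$ with $t'<t-D$.

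On the event $\{I_t=1\}\in\mathcal F_t$, the actions at times $t-D,\dots,t$ are given by the sets $\Omega$. On this event $\mathbf u_t$ is determined by $\mathcal F_t$, and the conditional law of $\mathbf S_t$ is
\[
\theta_{[t]}=\bigotimes_{j\le n}P^j_{(E_{t-D},\dots,E_{t-1})}(\cdot|u^j_t).
\]
The variables $\Omega_t$ and $\upsilon^j_t$ are independent of $(\mathcal F_t,\mathbf S_t)$. Hence the $t$-th contributions to the two tables in \eqref{eq:tables} have conditional means
\[
k^{-1}I_t\ind{\mathbf u_t=\mathbf u}\,\theta_{[t]}(\sigma)\qquad\text{and}\qquad k^{-1}I_t\ind{\mathbf u_t=\mathbf u}\,\theta_{[t]}(\sigma)\,m_{E_t}.
\]

For each $t$ in the sum with $I_t=1$ and $\mathbf u_t=\mathbf u$, form the atom $(1/k,\theta_{[t]},m_{E_t})$. Merge atoms of the same regime, adding their weights and averaging their marks. The result is an admissible mixture $\cM_{\mathbf u}$ whose tables are the sums of these conditional means. Moreover,
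\begin{equation}\label{eq:totals}
\sum_{\mathbf u}|\cM_{\mathbf u}|=\frac1k\sum_tI_t,\qquad\sum_{\mathbf u}v(\cM_{\mathbf u})=\frac1k\sum_tI_t\,m_{E_t}.
\end{equation}
The individual mixtures depend on the control rule and need not converge. These two totals do not depend on it.

\paragraph{Concentration}
The $t$-th contributions in \eqref{eq:tables} are $\mathcal F_{t+D+1}$-measurable and bounded by $1/(kq_a)$. Center them, split the times into residue classes modulo $D+1$, and apply Azuma--Hoeffding to each class. With probability at least $1-Ce^{-\Lambda}$, for every $\mathbf u$ the empirical tables are within $C\sqrt{\Lambda/k}$ in $\ell_1$ of those of $\cM_{\mathbf u}$. By minimality of the fit, the tables of $\hat\cM_{\mathbf u}$ and $\cM_{\mathbf u}$ are within twice this distance. So are their total weights, which are the sums of their $X$-tables.

Given the latent path, the variables $I_t$ within a residue class are independent with mean $\varepsilon^{D+1}$. Apply Azuma--Hoeffding again, and then Lemma~\ref{lem:markov} with weights $1/k$. With probability at least $1-Ce^{-\Lambda}$, the totals \eqref{eq:totals} are within $C\tau\sqrt{\Lambda/k}$ of $\varepsilon^{D+1}$ and $\varepsilon^{D+1}\bar m$, respectively.

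\paragraph{Calibration and convergence}
Summing Lemma~\ref{lem:mix} over $\mathbf u$ gives $|\hat m-\bar m|\le2b_n+C\Gamma\tau\sqrt{\Lambda/k}$. Take a union bound over $(s,a,\phi)$. Clipping does not increase a reward error, and projection at most doubles the $\ell_1$ error of a row. Thus
\begin{equation}\label{eq:cal}
\mathbf{Pr}\Bigl[\delta_k>4|\cS|b_n+C\Gamma\tau\sqrt{\Lambda/k}\Bigr]\le Ce^{-\Lambda},
\end{equation}
and $4|\cS|b_n=\delta_\infty$.

In case (a), taking $\Lambda=2\log k$ and using the Borel--Cantelli lemma gives $\delta_k\to0$ almost surely, so Theorem~\ref{thm:qwi}(a) applies. In both cases, use $\delta_0\le2$ and a union bound in \eqref{eq:cal} over the iterations before $k$. With probability at least $1-\eta/2$, the hypothesis of Theorem~\ref{thm:qwi}(c) then holds with $\delta=\delta_\infty$ and $\Delta=C\Gamma\tau\sqrt{\log(2k/\eta)}$. Applying that theorem with $\eta/2$ proves \eqref{eq:live}.
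\end{proof}

For almost sure convergence in (a), $\rho$ and $\zeta$ need not be known. One may use $1/(|\cS|+\log k)$ for both at iteration $k$. These values are valid for all large $k$, and $\Gamma$ grows only polylogarithmically, so \eqref{eq:cal} still gives $\delta_k\to0$.

\subsection{Sharpness}

\begin{theorem}\label{thm:lower}
Let $|\cS|\ge2$ and $0<\rho<1/|\cS|$. The instances below have an identical panel of $n$ arms, and any other arms are frozen with zero rewards. They satisfy MAI with $\kappa=1$, and Assumption~\ref{as:overlap} for every $D$.
\begin{enumerate}
\item[(a)] If $1\le n\le2K-2$, there are two instances whose live observations have the same law under every control rule, but whose indices at $z$ differ by at least $4\rho R/\Ch_{n+1}(x_\rho)$. Both panels are also separated for some $\zeta>0$. Any estimator therefore errs by at least $2\rho R/\Ch_{n+1}(x_\rho)$ with probability at least $1/2$ on one of them, however long the trajectory.
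\item[(b)] For all $n,K,k\ge1$, any estimator based on $k$ rounds errs by at least $R/(4\sqrt k)$ with probability at least $1/4$ on some instance.
\end{enumerate}
\end{theorem}

Since $\Ch_{n+1}(x_\rho)\le2x_\rho\Ch_n(x_\rho)$, Theorems~\ref{thm:live} and~\ref{thm:lower} match. For $n$ identical arms, with $\kappa$ bounded below, the best worst-case limiting error is zero when $n\ge2K-1$. When $n\le2K-2$, it is $\varrho^n$ up to factors independent of $n$ and $K$. In particular, the theorem of \cite{marble} has no unconditional asynchronous analogue.

\noindent\textit{Proof sketch.}
The two instances place their regimes at alternate extrema of a Chebyshev polynomial, so that all observable moments agree. This is the classical moment-matching method, cf.\ \cite{wy}. The instances differ only in the rewards of rounds in which no arm occupies $z$.

\begin{proof}
(a) Let $\rho=t_0<\dots<t_{n+1}=\bar\rho$ be the points at which $x\mapsto\Ch_{n+1}((\bar\rho+\rho-2x)/(\bar\rho-\rho))$ takes the values $(-1)^i$. Put $c_i=\prod_{j\ne i}t_j/(t_j-t_i)$, which has sign $(-1)^i$. Lagrange interpolation gives
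\begin{equation}\label{eq:lagrange}
\sum_ic_iP(t_i)=P(0)\qquad\text{whenever }\deg P\le n+1 .
\end{equation}
In particular, $\sum_i|c_i|=\Ch_{n+1}(x_\rho)$ and $\sum_ic_it_i=0$.

Let $h_+(x)=1-x/\bar\rho$ and $h_-(x)=x/\rho-1$, both nonnegative on $[\rho,\bar\rho]$. Define two laws for a pair $(\vartheta,J)$ by
\[
\mathbf{Pr}[\vartheta=t_i,\ J=\pm1]=|c_i|\,h_\pm(t_i)/Z,
\]
using only even $i$ in the first law and only odd $i$ in the second. Since $h_++h_-$ is proportional to $x$, both laws have the same normalizing constant,
\[
Z=\frac12\Bigl(\frac1\rho-\frac1{\bar\rho}\Bigr)\sum_i|c_i|t_i\le\frac{\Ch_{n+1}(x_\rho)}{2\rho}.
\]

In each instance, draw the pairs $(\vartheta_t,J_t)$ independently from its law, and set $E_t=(\vartheta_t,J_t,\vartheta_{t+1},J_{t+1})$. On its support this chain is irreducible and aperiodic. Regardless of its state and action, a panel arm moves to $z$ with probability $\vartheta_{t+1}$, and otherwise to a uniformly chosen other state. It earns $RJ_t$ when it is active in $z$, and zero otherwise. All panel arms start in a fixed state other than $z$.

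All transition probabilities of the panel are at least $\rho$. For every $D$, the regimes correspond to the values of $\vartheta$. They are separated, and there are at most $\lceil(n+2)/2\rceil\le K$ of them. Actions do not affect transitions, so the gap is $R\,\mathbb E[J]-\lambda$ at $z$ and $-\lambda$ elsewhere. Thus MAI holds with $\kappa=1$. By \eqref{eq:lagrange}, the two indices differ by
\[
\frac RZ\sum_ic_i\bigl(h_+(t_i)-h_-(t_i)\bigr)=\frac{2R}Z\ge\frac{4\rho R}{\Ch_{n+1}(x_\rho)} .
\]

The observations are a function of the learner's own randomness and of the i.i.d.\ sequence
\[
\bigl(\mathbf S_t,\ J_t\,\ind{\text{some panel arm is in $z$ at time $t$}}\bigr),\qquad t\ge1 .
\]
Let $\sigma$ have $j\ge1$ coordinates equal to $z$. The two values of $\mathbf{Pr}[\mathbf S_t=\sigma,\ J_t=\pm1]$ differ by $Z^{-1}\sum_ic_iP(t_i)$, where
\[
P(x)=x^j\Bigl(\frac{1-x}{|\cS|-1}\Bigr)^{n-j}h_\pm(x).
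\]
This difference is zero by \eqref{eq:lagrange}. The configurations avoiding $z$ are equally likely within each instance, so their probabilities agree as well. The two observation laws therefore coincide.

(b) Use uniform transitions and the same rewards, with $E_t=J_t$ independent signs of mean $x$ or $-x$, where $x=1/(4\sqrt k)$. The indices are $\pm Rx$. The Kullback--Leibler divergence between the two laws of $k$ signs is $kx\log\frac{1+x}{1-x}\le4kx^2=1/4$. By Pinsker's inequality, the observation laws are at total variation distance less than $1/2$. Any test between them thus fails with probability at least $1/4$ on one of the instances. An estimate with error less than $Rx$ has the correct sign, which gives the claim.
\end{proof}

\section{Worked Example}\label{sec:example}

We illustrate the results by an exact calculation for a small push-notification task, the application considered in \cite{marble}. Users are identical, and $\cS=\cE=\{1,2\}$. The environment keeps its value with probability $0.9$. In environment $e$, a user moves to state $e$ with probability $0.9$, whatever the current state and action. Passive rewards are zero, and a push earns
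\[
r_1(1,1)=0.3,\qquad r_2(1,1)=0.9,\qquad r_1(2,1)=0.1,\qquad r_2(2,1)=0.7 .
\]
The averaged indices are $0.6$ for state $1$ and $0.4$ for state $2$. Giving priority to state $1$ is optimal, since a push there earns $0.2$ more in both environments and does not affect the transitions.

In steady state, $\mathbf{Pr}[E_t=s\mid S^j_t=s]=0.9^2+0.1^2=0.82$. Under uniformly random pushes, the visit-weighted model therefore has the indices
\[
0.82\cdot0.3+0.18\cdot0.9=0.408\qquad\text{and}\qquad0.18\cdot0.1+0.82\cdot0.7=0.592 .
\]
It ranks the states in the wrong order, however many users are pooled. By Theorem~\ref{thm:live} with $D=1$, $K=2$ and $\rho=0.1$, Algorithm~\ref{alg} converges to $0.6$ and $0.4$ from a panel of three users.

\section{Conclusion}

Under overlap, the averaged Whittle indices of MARBLE can be learned from the running system at rate $\tilde O(k^{-1/2})$, using $2K-1$ identical or separated arms. Fewer arms do not suffice, and for identical arms the remaining error is of order $1/\Ch_n(x_\rho)$. QWI itself tolerates simulator errors, nonmonotone gaps and a fixed stepsize ratio.

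The mixture fit is a nonconvex problem, although its size does not grow with $k$. Our constants are exponential in the panel size, and we do not claim that their dependence on $\gamma$, $\kappa$ or $\tau$ is optimal. The guarantees concern the averaged indices and do not assert that the resulting policy is optimal in general. Finding an efficient fit that works at the threshold $2K-1$ remains open.

\end{document}
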